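\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Self-Exciting Online Feedback Optimization with Sensitivity Estimation: Dither-Free Tracking for Affine Output Costs and Unsaturated Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online Feedback Optimization (OFO) can learn the input-output sensitivity of a grid with a Kalman filter. The guarantee of Picallo, Ortmann, Bolognani and D\"orfler for this scheme needs a Gaussian random-walk sensitivity and persistently exciting inputs, which a dither is meant to supply. We prove that the loop generates the excitation by itself, for any number of inputs. We assume a smooth, strongly convex input cost, a nonconstant affine output cost, an isotropically tuned filter, a generic initialization, and no input constraint except an optional, sufficiently wide ramp limit. The drift and the disturbances may be biased and dependent, provided that their size is sub-Gaussian and the output disturbance has a bounded conditional density. Then the covariance, the sensitivity error and the optimality residual have exponential moments bounded in time, for every bounded dither, including none. For a slow isotropic Gaussian random walk, we bound the dither-free error from above and below at the same order. We also obtain dither-free tracking for nonlinear plants of small curvature. Two examples show that neither the condition on the initialization nor the exclusion of input saturation can be dropped.
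\end{abstract}

\section{Introduction}
Distribution grids host many controllable resources whose best set-points change within seconds, while their models are often inaccurate. Online Feedback Optimization (OFO) addresses this by running a gradient method for the AC Optimal Power Flow (AC-OPF) in closed loop with the grid \cite{dallanese}. The only model information it uses is the sensitivity of the outputs to the inputs.

Picallo, Ortmann, Bolognani and D\"orfler \cite{picallo} estimate this sensitivity online with a Kalman filter, and bound the estimation and tracking errors. Their proof needs persistently exciting input increments, so they add a dither to the set-points. The constants depend on the level of excitation, and the result gives no bound when the dither is switched off. Yet a permanent perturbation of the set-points is unwelcome in operation.

Later work keeps this requirement in one of three forms. First, excitation can be assumed, as for the least-squares scheme in \cite{huang}. Second, it can be enforced by perturbing the input whenever the recent steps are not rich enough \cite{dominguez,gude}. The authors of \cite{gude} note that plant noise might contribute excitation, but do not analyze this. Finally, zeroth-order and gray-box controllers inject random exploration \cite{he1,he2}. In estimation theory, Guo's stability theorem for the Kalman tracker takes a conditional excitation condition as its hypothesis \cite{guo}.

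The idea that an adaptive loop can excite itself is old, and is known as bursting \cite{anderson}. For a single unknown parameter, Meyn and Caines prove stability of a loop with random parameter variation \cite{meyn}, and Keskin and Zeevi show that drift or limited memory can replace forced exploration \cite{keskin}. With several inputs, the difficulty is that the steps might stay close to a subspace for a long time, while the sensitivity drifts unobserved in the other directions. We know of no result that excludes this for OFO.

In this paper we exclude it, for affine output costs, smooth and strongly convex input costs, unsaturated inputs, an isotropic filter and a generic initialization. We contribute the following. First, we remove the excitation hypothesis and the dither from \cite[Prop.~1]{picallo}, and obtain exponential moment bounds that are explicit up to an absolute constant. Second, we replace its random-walk model by a bound on the size of the drift and of the disturbances, together with a density bound on the latter. Third, in the isotropic random-walk model with slow drift, we determine the order of the dither-free error. Fourth, we treat nonlinear plants of small curvature under a ramp limit. The restrictions on the output cost and on saturation are tied to \cite{picallo} itself: its assumptions force an affine output cost, and its dither does not keep the covariance bounded once an input saturates.

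Section~\ref{sec:pre} recalls the model and the known guarantee. Section~\ref{sec:main} gives the controller and the main result. Section~\ref{sec:test} works out test cases, and Section~\ref{sec:conc} concludes.

\section{Preliminaries: Grid Model, OFO and the Known Guarantee}\label{sec:pre}

\subsection{Grid Model}
The input $u\in\mathbb R^n$ and the disturbance $d$ determine the output $y=\hh(u,d)\in\mathbb R^m$. The sensitivity at time $t$ is $H_t=\nabla_u\hh(u_t,d_t)$. With $\Delta u_t=u_{t+1}-u_t$ and $\Delta y_t=y_{t+1}-y_t$, we \emph{define} the residuals
\begin{equation}\label{eq:res}
\omega_{p,t}=H_{t+1}-H_t,\qquad \omega_{m,t}=\Delta y_t-H_t\Delta u_t .
\end{equation}
Norms are Euclidean for vectors and Frobenius for matrices.

\subsection{Online Feedback Optimization}
The AC-OPF minimizes $f_t(u)+g(\hh(u,d_t))$ over a set $\mathcal U_t$. Let
\[
F_t(u)=\nabla f_t(u)+H_t^T\nabla g(\hh(u,d_t)).
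\]
Then $F_t(u_t)$ is the gradient of the cost at the applied input, and we call it the optimality residual. If the cost is $\eta_0$-strongly convex with unconstrained minimizer $u_t^*$, then
\begin{equation}\label{eq:track}
\nm{u_t-u_t^*}\le\nm{F_t(u_t)}/\eta_0 .
\end{equation}
The same holds if $F_t$ is $\eta_0$-strongly monotone and $u_t^*$ is its zero, which is how the optimum enters the proof in \cite{picallo}. Given an estimate $\hat H_t$ and a dither $\omega_{u,t}$, OFO applies
\begin{equation}\label{eq:ofo}
u_{t+1}=\Pi_{\mathcal U_t}\big[u_t-\alpha\big(\nabla f_t(u_t)+\hat H_t^T\nabla g(y_t)\big)+\omega_{u,t}\big].
\end{equation}

\subsection{The Known Guarantee}\label{sec:known}
Assumption~1 of \cite{picallo} takes $f_t=f$ and lets the residuals \eqref{eq:res} be independent centered Gaussian noises, with covariances $\Sigma_{p,t},\Sigma_{m,t}$ between $\gamma I$ and $\beta I$. It also requires $F_t$ to be $\eta$-strongly monotone and $L$-Lipschitz, and $\nabla g$ to be bounded by $L_h$ at the optimum. Let
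\begin{equation}\label{eq:eps}
0<\alpha<2\eta/L^2,\qquad \epsilon=\sqrt{1-2\eta\alpha+L^2\alpha^2}<1 .
\end{equation}
Under persistent excitation, \cite[Prop.~1]{picallo} states that the filter covariance is asymptotically bounded by some constant $C_{h,3}$, and that $\E\nm{u_t-u_t^*}$ is asymptotically at most
\[
\tfrac1{1-\epsilon}\big(\sigma_u+\sup\nolimits_k\E\nm{\Delta u_k^*}+\alpha L_h\sqrt{C_{h,3}}\big),
\]
where $\sigma_u$ is the standard deviation of the dither.

\begin{rem}\label{rem:affine}
If $\nabla f$ and $\nabla g$ are locally Lipschitz, this assumption forces $g$ to be affine. Indeed, given the past that determines $u_t$, the pair $(y_t,H_t)$ is a nondegenerate Gaussian vector. By Rademacher's theorem, $\nabla^2g(y_t)$ exists almost surely. The derivative of $F_t-\nabla f$ at $u_t$ is $H_t^T\nabla^2g(y_t)H_t$. Its operator norm is at most $L$ plus a local Lipschitz constant of $\nabla f$ at $u_t$. Hence $H^T\nabla^2g(y)H$ is essentially bounded over all $(y,H)$, which is possible only if $\nabla^2g=0$ almost everywhere.
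\end{rem}

From now on $g(y)=c^Ty$ with $c\ne0$, and $\kappa=\alpha\nm c$.

\section{Online Feedback Optimization without Dither}\label{sec:main}

\subsection{Sensitivity Estimation}
We use the filter of \cite{picallo} with the tuning $\Sigma_p=qI$, $\Sigma_m=rI$ and the covariance $qP_t\otimes I$, where $P_t\in\mathbb R^{n\times n}$. Only the ratio $\rho^2=r/q$ matters. Put
\[
s_t=\Delta u_t/\rho,\quad S_t=1+s_t^TP_ts_t,\quad p_t=P_ts_t/\sqrt{S_t}.
\]
The filter reads
\begin{equation}\label{eq:filter}
\begin{split}
\hat H_{t+1}&=\hat H_t+(\Delta y_t-\hat H_t\Delta u_t)\,p_t^T/(\rho\sqrt{S_t}),\\
P_{t+1}&=P_t-p_tp_t^T+I=(P_t^{-1}+s_ts_t^T)^{-1}+I .
\end{split}
\end{equation}
We write $\tilde H_t=H_t-\hat H_t$. The tuning need not match the true residuals.

\subsection{Self-Exciting OFO}
Let $\bar s\in(0,\infty]$ be a ramp limit. The controller computes a requested step $a_t$ and shortens it if necessary:
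\begin{equation}\label{eq:ctrl}
\begin{split}
\rho a_t&=-\alpha\big(\nabla f_t(u_t)+\hat H_t^Tc\big)+\omega_{u,t},\\
u_{t+1}&=u_t+\rho a_t/\max(1,\nm{a_t}/\bar s).
\end{split}
\end{equation}
This is \eqref{eq:ofo} with $\mathcal U_t=\{u:\nm{u-u_t}\le\rho\bar s\}$. For $\bar s=\infty$, the loop \eqref{eq:filter}, \eqref{eq:ctrl} is Algorithm~1 of \cite{picallo} with isotropic tuning and $\mathcal U_t=\mathbb R^n$.

The source of excitation is the following. Through the filter, the noise $\omega_{m,t}$ adds a random multiple of $P_ts_t$ to the next step. In a neglected direction, $P_t$ grows linearly until this multiplication amplifies any remaining motion. What must be proved is that the remaining motion is never too small, in any direction.

\subsection{Convergence Analysis}

\begin{defi}[Controllable pair]
For a symmetric matrix $P$ and a vector $a$, the pair $(P,a)$ is controllable if the eigenvalues of $P$ are simple and no eigenvector is orthogonal to $a$.
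\end{defi}

\begin{ass}\label{ass:main}
There is a filtration $(\F_t)$ to which $y_t$ and $H_t$ are adapted, and for which $u_0$, $\hat H_0$, $P_0$ and the dither sequence are $\F_0$-measurable. There are constants $\delta,\nu>0$ and $\bar\omega,\bar f\ge0$ such that, for all $t$:
\begin{enumerate}
\item The gradient of the deterministic cost $f_t$ is $\eta$-strongly monotone and $L$-Lipschitz, and \eqref{eq:eps} holds. Moreover, $\sup_u\nm{\nabla f_{t+1}(u)-\nabla f_t(u)}\le\bar f$ and $\nm{\omega_{u,t}}\le\bar\omega$.
\item $\E\big[\exp\big((\nm{\omega_{p,t}}^2+\nm{\omega_{m,t}}^2/\rho^2)/\delta^2\big)\,\big|\,\F_t\big]\le2$.
\item Given $\F_t$, the scalar $c^T\omega_{m,t}/\nm c$ has a density bounded by $1/\nu$.
\item $P_0\succeq I$, and $(P_0,a_0)$ is controllable.
\end{enumerate}
\end{ass}

The dither may be zero, deterministic, or random and drawn in advance. The residuals need not be centered, independent or Gaussian. Item~4 is generic: it suffices to choose $P_0$ diagonal with distinct entries, and $a_0$ without zero entries. The Gaussian model of Section~\ref{sec:known} satisfies items 2 and 3 with
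\begin{equation}\label{eq:gauss}
\nu=\sqrt\gamma,\qquad \delta^2=8mn\beta\max(1,\rho^{-2}).
\end{equation}
Indeed, the exponent in item~2 is then a sum of $k=m(n+1)$ squares of independent Gaussians with variance at most $1/(4k)$, and $(1-\frac1{2k})^{-k/2}\le\sqrt2$.

To state the result, we define
\begin{gather*}
\sigma=\kappa\delta\sqrt n+\bar\omega+\alpha\bar f,\qquad b=\frac{\sigma}{(1-\epsilon)\rho},\qquad D=\frac{\rho^2}{\kappa\nu},\\
N=n\log(2n)+\frac1{1-\epsilon}+(1+D)(1+nb^2).
\end{gather*}

\begin{prop}\label{prop:main}
There is an absolute constant $K$ with the following property. Let Assumption~\ref{ass:main} hold, and let $KNb\le\bar s\le\infty$. Then the loop \eqref{eq:filter}, \eqref{eq:ctrl} satisfies
\begin{equation}\label{eq:bounds}
\begin{gathered}
\tr P_t\le nJ_t,\qquad \nm{\tilde H_t}\le\sqrt n\,\delta J_t,\\
\nm{F_t(u_t)}\le7\sigma J_t/\alpha ,
\end{gathered}
\end{equation}
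for random variables $J_t\ge1$ such that, for all $t\ge0$,
\begin{equation}\label{eq:expmom}
\E[\ee^{J_t}\mid\F_0]\le\ee^{KN}+2^{-t}\mathcal L_0 ,
\end{equation}
where $\mathcal L_0$ is finite and $\F_0$-measurable. In particular, whenever \eqref{eq:track} holds,
\begin{equation}\label{eq:final}
\limsup_{t\to\infty}\E\big[\nm{u_t-u_t^*}^2\,\big|\,\F_0\big]\le\Big(\frac{7KN\sigma}{\alpha\eta_0}\Big)^2 .
\end{equation}
\end{prop}

\begin{IEEEproof}
Appendix~A proves a deterministic lemma on the covariance update, and Appendix~B derives the proposition from it.
\end{IEEEproof}

Proposition~\ref{prop:main} contains no excitation hypothesis. Its constants $N$ and $\sigma$ increase with the dither amplitude $\bar\omega$, and are finite at $\bar\omega=0$. The constant $K$ from our proof is large, and we have not tried to reduce it.

\begin{rem}
Excitation is now a conclusion. For $1\le T\le t$,
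\[
\lambda_{\min}\Big(\sum_{k=t-T}^{t-1}s_ks_k^T\Big)\ge\frac1{nJ_t}-\frac1T .
\]
To see this, write $P_{k+1}^{-1}=\psi(P_k^{-1}+s_ks_k^T)$ with $\psi(x)=x/(1+x)$. For a unit vector $z$, Jensen's inequality gives $z^TP_{k+1}^{-1}z\le\psi(z^TP_k^{-1}z+(z^Ts_k)^2)$. Since $\psi\le1$, $\psi$ is increasing and $1$-Lipschitz, and $\psi(1/j)=1/(j+1)$, induction yields $z^TP_t^{-1}z\le1/T+\sum_k(z^Ts_k)^2$.
\end{rem}

\begin{rem}
Box limits on the inputs are covered when they are imposed by a quadratic penalty in $f_t$ and move at bounded speed. Hard limits are covered as long as they stay inactive. Suppose that $\bar s=\infty$, that \eqref{eq:track} holds, and that $\mathcal U_t$ contains the ball of radius $R$ around $u_{t+1}^*$. By \eqref{eq:expmom} and a union bound, the projection in \eqref{eq:ofo} acts during the first $T$ steps with conditional probability at most $(\mathcal L_0+T\ee^{KN})\exp(-\alpha\eta_0R/(7\sigma))$.
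\end{rem}

\section{Test Cases}\label{sec:test}
The test cases are analytic. The first shows that the covariance bound has the right order, the second leaves the random-walk model, and the third marks the limits of the result.

\subsection{Gaussian Random Walk}
We take the model of \cite{picallo} with $\Sigma_{p,t}=qI$ and $\Sigma_{m,t}=rI$. The filter is matched, i.e., $\rho^2=r/q$ and $\mathrm{vec}\,H_0\sim\mathcal N(\mathrm{vec}\,\hat H_0,qP_0\otimes I)$, independently of the noises. The data $u_0,\hat H_0,P_0$ are deterministic, and $u_t^*$ is the zero of $F_t$.

\begin{prop}\label{prop:sharp}
In this model let $f_t=f$, $\omega_{u,t}=0$ and $\bar s=\infty$. Assume items 1 and 4 of Assumption~\ref{ass:main}, and
\[
0<q\le(1-\epsilon)\sqrt r\big/\big(\kappa\sqrt{mn^3}\big).
\]
Then $\E\tilde H_t=0$ for all $t$, and for an absolute constant $K'$,
\begin{gather*}
\sqrt{1-\epsilon^2}\;\le\;\frac{\kappa}{mn\sqrt r}\,\limsup_{t\to\infty}\E\nm{\tilde H_t}^2\;\le\;K',\\
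\frac{\sqrt{1-\epsilon^2}}{L^2}\;\le\;\frac{\alpha}{n\nm c\sqrt r}\,\limsup_{t\to\infty}\E\nm{u_t-u_t^*}^2\;\le\;\frac{K'}{\eta^2}.
\end{gather*}
\end{prop}

The proof is in Appendix~C. Thus, without dither, the constant $C_{h,3}$ of \cite{picallo} can be taken of order $mn\sqrt r/\kappa$. This order is exact up to the factor $\sqrt{1-\epsilon^2}$, and it does not depend on the drift variance $q$. The lower bounds concern the dither-free loop only. We do not claim that a tuned dither cannot do better.

\subsection{Nonlinear Plant}
Now $H_t$ is the true, state-dependent derivative of a plant with scalar output, and $g(y)=y$. A nonlinear output cost fits this form if its value is taken as the output, subject to the curvature bound below. Let $u_t^*$ minimize $f(u)+\hh(u,d_t)$.

\begin{prop}\label{prop:nonlin}
Let $f_t=f$ and $\omega_{u,t}=0$, and fix $\Theta\ge1$. There are positive constants $M,\bar s,K_*$, depending only on $n,\eta,L,\alpha,\Theta$, such that the following holds for every $\nu>0$ and $\rho=\sqrt\nu$. Suppose that $\nabla_u\hh(\cdot,d)$ is $M$-Lipschitz for all $d$, and that for all $u$ and $t$,
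\begin{align*}
|\hh(u,d_{t+1})-\hh(u,d_t)|&\le\Theta\nu,\\
\nm{\nabla_u\hh(u,d_{t+1})-\nabla_u\hh(u,d_t)}&\le\Theta\sqrt\nu .
\end{align*}
If Assumption~\ref{ass:main} holds, except possibly for item~2, then the loop with ramp limit $\bar s$ satisfies
\[
\limsup_{t\to\infty}\E\big[\nm{u_t-u_t^*}^2\,\big|\,\F_0\big]\le K_*\nu .
\]
\end{prop}

The proof is in Appendix~C. Item~3 holds, for example, if the output contains an additive load whose increments are uniform on $[-\nu/2,\nu/2]$, independently of the past and of the other disturbances. The admissible curvature $M$ is small, but it does not depend on $\nu$. Hence the error vanishes as $\nu\to0$.

\subsection{Limits of Self-Excitation}
Both examples use the matched Gaussian model and $f(u)=\frac12\nm u^2$.

\subsubsection{Uncontrollable initialization}
Let $\omega_{u,t}=0$ and $\bar s=\infty$. If $(P_0,a_0)$ is not controllable, there is a unit vector $z$ with $P_0z=\lambda z$ and $z^Ta_0=0$. Here $a_{t+1}$ equals $(1-\alpha)a_t$ plus a multiple of $P_ta_t$. By induction, $z^Ta_t=0$, $P_tz=(\lambda+t)z$ and $\hat H_tz=\hat H_0z$. So $z^Tu_t$ is constant, while $z^Tu_t^*=-c^TH_tz$ is a random walk, and the tracking error diverges. Item~4 is therefore necessary for this cost.

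\subsubsection{Saturated input}
Use \eqref{eq:ofo} with $n=m=c=1$, $\mathcal U_t=[0,1]$, $u_0=0$ and any bounded dither. If $\alpha\hat H_0>\bar\omega$, then $u_t=0$ and $\hat H_t=\hat H_0$ for all $t$. The covariance $q(P_0+t)$ diverges, although Assumption~1 of \cite{picallo} holds. Thus the dither in \eqref{eq:ofo} does not imply persistent excitation, and no covariance bound can hold for general sets $\mathcal U_t$.

\section{Conclusion and Outlook}\label{sec:conc}
For affine output costs and unsaturated inputs, and under Assumption~\ref{ass:main}, OFO with an isotropically tuned Kalman filter needs no dither. The output disturbances, fed back through the filter gain, excite every direction whose uncertainty has become too large. The guarantee allows biased and dependent drift. It has the right order for slow isotropic Gaussian drift, and it extends to nonlinear plants of small curvature.

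We have not treated anisotropic tunings, for which the update of $P_t$ is no longer a rank-one change followed by a shift. Strongly curved output penalties, such as those used for voltage limits, also remain open. Active input limits require a change of the controller, for instance along the lines of \cite{dominguez,gude}.

\section*{Appendix A: A Potential for the Covariance Update}
For $C\ge\ee$ and $x>0$, let
\[
\log\Gamma_C(x)=\int_0^x\log\min(\tau/C,\ee)\,d\tau .
\]
This equals $x\log(x/(\ee C))$ for $x\le\ee C$, and $x-\ee C$ otherwise. The following properties can be read off directly.
\begin{itemize}
\item[(a)] $\log\Gamma_C$ is convex, and $\log\Gamma_C(x)\ge x-\ee C$.
\item[(b)] $\Gamma_C(x+1)\le(2x/C)\,\Gamma_C(x)$ for $x\ge1$.
\item[(c)] $\Gamma_C(1)\le1/C$, and $(\log\Gamma_C)'\ge-\log C$ on $[1,\infty)$.
\item[(d)] $|\log\Gamma_C(x)-\log\Gamma_{C'}(x)|\le\ee\,|C-C'|$.
\end{itemize}
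Let $(P,a)$ be controllable, with eigenvalues $0<\lambda_1<\dots<\lambda_n$ and unit eigenvectors $z_i$. We define
\begin{align*}
w_i(P,a)&=|z_i^Ta|\prod_{j\ne i}|\lambda_i-\lambda_j|=\nm{\adj(\lambda_iI-P)\,a},\\
V_C(P,a)&=\sum_{i=1}^n\Big(\frac{\Gamma_C(\lambda_i)}{n^n\,w_i(P,a)}\Big)^{1/4}.
\end{align*}
The potential $V_C$ is large if some eigenvalue is large, or if some mode is weakly coupled to $a$.

\begin{lem}\label{lem:key}
Let $P\succeq I$ and let $(P,s)$ be controllable. Put $S=1+s^TPs$, $p=Ps/\sqrt S$ and $P'=P-pp^T+I$. Then $(P',p)$ is controllable, and for every $C\ge\ee$,
\[
V_C(P',p)\le4\big(\sqrt S/C\big)^{1/4}\,V_C(P,s)+1 .
\]
\end{lem}

\begin{IEEEproof}
The numbers $\pi_i=z_i^Tp=\lambda_iz_i^Ts/\sqrt S$ are nonzero, and $P^+=P-pp^T=(P^{-1}+ss^T)^{-1}\succ0$. Hence the eigenvalues of $P^+$ interlace strictly, $0<\mu_1<\lambda_1<\dots<\mu_n<\lambda_n$, and solve the secular equation \cite{golub}
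\begin{equation}\label{eq:sec}
\sum_i\pi_i^2/(\lambda_i-\mu_k)=1 .
\end{equation}
Write $w_i=w_i(P,p)$ and $w_k'=w_k(P',p)=w_k(P^+,p)$. The Sherman--Morrison formula gives the polynomial identity $\adj(xI-P^+)p=\adj(xI-P)p$. Taking norms at $x=\mu_k$,
\begin{equation}\label{eq:lagr}
(w_k')^2=\sum_i\pi_i^2\prod_{j\ne i}(\mu_k-\lambda_j)^2=\sum_iw_i^2\,\ell_i(\mu_k)^2,
\end{equation}
where $\ell_i(x)=\prod_{j\ne i}\frac{x-\lambda_j}{\lambda_i-\lambda_j}$. So $w_k'>0$, and $(P',p)$ is controllable. Let
\[
G(x)=\Gamma_C(x+1),\quad\theta_i=G(\lambda_i)/w_i,\quad\theta_k'=G(\mu_k)/w_k' .
\]

\emph{Case $k\ge2$.} Write $\mu_k=(1-\tau)\lambda_{k-1}+\tau\lambda_k$. The function $\varphi(x)=\prod_{j\ne k-1,k}|x-\lambda_j|$ is log-concave on $[\lambda_{k-1},\lambda_k]$. By (a), $G/\varphi$ is log-convex there, hence convex. Since
\[
\ell_{k-1}(\mu_k)=(1-\tau)\frac{\varphi(\mu_k)}{\varphi(\lambda_{k-1})},\qquad\ell_k(\mu_k)=\tau\frac{\varphi(\mu_k)}{\varphi(\lambda_k)},
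\]
convexity gives
\[
G(\mu_k)\le\ell_{k-1}(\mu_k)G(\lambda_{k-1})+\ell_k(\mu_k)G(\lambda_k).
\]
This is the weighted Erd\H{o}s--Tur\'an inequality \cite{erdos,lubinsky}. With \eqref{eq:lagr} and the Cauchy--Schwarz inequality, it yields $\theta_k'\le\sqrt2\max(\theta_{k-1},\theta_k)$.

\emph{Case $k=1$.} Here $\ell_1(\mu_1)\ge1$, so $w_1'\ge w_1$. If $G(\mu_1)\le\ee\,G(\lambda_1)$, then $\theta_1'\le\ee\,\theta_1$. Otherwise, (c) implies $\lambda_1-\mu_1>1/\log C$. Moreover, convexity gives $G(\mu_1)\le\max(G(0),G(\lambda_1))$, and therefore $G(\mu_1)\le G(0)\le1/C$. By \eqref{eq:lagr} and \eqref{eq:sec},
\begin{align*}
(w_1')^2&=\prod_j(\lambda_j-\mu_1)^2\sum_i\frac{\pi_i^2}{(\lambda_i-\mu_1)^2}\\
&\ge\frac{\prod_j(\lambda_j-\mu_1)^2}{\lambda_n-\mu_1}\ge(\lambda_1-\mu_1)^{2n-1}\ge(\log C)^{-2n}.
\end{align*}
Thus $\theta_1'\le(\log C)^n/C\le n^n$.

Each $\theta_i$ occurs in at most two of these bounds, so
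\[
V_C(P',p)=\sum_k\Big(\frac{\theta_k'}{n^n}\Big)^{1/4}\le1+2\ee^{1/4}\sum_i\Big(\frac{\theta_i}{n^n}\Big)^{1/4}.
\]
Finally, $w_i=\lambda_iw_i(P,s)/\sqrt S$, and (b) gives $\theta_i\le(2\sqrt S/C)\,\Gamma_C(\lambda_i)/w_i(P,s)$. The claim follows because $2(2\ee)^{1/4}\le4$.
\end{IEEEproof}

\section*{Appendix B: Proof of Proposition~\ref{prop:main}}
Write $\E_t=\E[\,\cdot\mid\F_t]$. The quantities $a_t,s_t,u_{t+1},p_t,P_{t+1}$ are $\F_t$-measurable, and $P_t\succeq I$. Let $\Lambda_t=\lambda_{\max}(P_t)$, and set
\begin{gather*}
X_t=\delta^{-2}\tr(\tilde H_tP_t^{-1}\tilde H_t^T),\qquad\varsigma=\sigma/\rho=(1-\epsilon)b,\\
J_t=\frac{\tr P_t}n+\frac{X_t}4+\frac{\nm{a_t}}{6\varsigma}\ge1 .
\end{gather*}
Then $\nm{\tilde H_t}^2\le\delta^2X_t\tr P_t\le n\delta^2J_t^2$, and $\alpha\nm{F_t(u_t)}\le\rho\nm{a_t}+\bar\omega+\kappa\nm{\tilde H_t}\le7\sigma J_t$. This proves \eqref{eq:bounds}.

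For \eqref{eq:expmom}, let $C=104(16\ee^3)^4N$. We take $K$ large enough that $\bar s\ge24Cb$, and define
\begin{gather*}
C_t=C\max(1,\nm{a_t}/\bar s),\qquad U_t=C^{-1/4}V_{C_t}(P_t,a_t),\\
\mathcal L_t=(1+U_t)\,\ee^{J_t}.
\end{gather*}
Note that $s_t=(C/C_t)a_t$, and that $\mathcal L_0<\infty$ by item~4. We drop the index $t$ where no confusion can arise.

\emph{Step 1: Estimation error.} Put $v=\omega_{m,t}/(\rho\delta)$, $W=\omega_{p,t}/\delta$, $e=\tilde H_ts/\delta+v$, $\xi=\nm e/\sqrt S$ and $Z=\nm v^2+\nm W^2$. Let $x^T$ be the $i$-th row of $\tilde H_t/\delta$. The $i$-th row of $\tilde H_{t+1}/\delta$ is the transpose of $x_+=x-Ps\,e_i/S$, plus the $i$-th row of $W$. Since $s^Tx=e_i-v_i$,
\begin{align*}
x_+^TP^{-1}x_+&=x^TP^{-1}x-2(e_i-v_i)e_i/S+(S-1)e_i^2/S^2,\\
s^Tx_+&=e_i/S-v_i .
\end{align*}
With $P^+=(P^{-1}+ss^T)^{-1}$, these add up to
\[
x_+^T(P^+)^{-1}x_+=x^TP^{-1}x+v_i^2-e_i^2/S .
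\]
For $A,B\succ0$ we have $(x+x')^T(A+B)^{-1}(x+x')\le x^TA^{-1}x+x'^TB^{-1}x'$. We apply this with $A=P^++I/2$ and $B=I/2$, and use $A^{-1}\preceq\frac{2\Lambda}{2\Lambda+1}(P^+)^{-1}$. Summing over the rows and using $\Lambda\ge1$,
\begin{equation}\label{eq:X}
\begin{split}
X_{t+1}&\le\tfrac{2\Lambda}{2\Lambda+1}(X_t+\nm v^2-\xi^2)+2\nm W^2\\
&\le X_t-X_t/(3\Lambda)-\tfrac23\xi^2+2Z .
\end{split}
\end{equation}

\emph{Step 2: Requested step.} By \eqref{eq:ctrl},
\[
a_{t+1}=a_t-\tfrac\alpha\rho\big(\nabla f_t(u_{t+1})-\nabla f_t(u_t)\big)+\chi ,
\]
where $\chi$ collects the changes of the dither, of $f_t$ and of $\hat H_t$. Since $\hat H_{t+1}-\hat H_t=\delta\,ep^T/\sqrt S$,
\begin{equation}\label{eq:chi}
\nm\chi\le\frac{2\bar\omega+\alpha\bar f+\kappa\delta\nm p\xi}\rho\le\varsigma\Big(2+\frac{\nm p^2}{2n}+\frac{\xi^2}2\Big).
\end{equation}
The map $u\mapsto u-\alpha\nabla f_t(u)$ is $\epsilon$-Lipschitz, and $\nm{a_t-s}=\nm{a_t}-\nm s$. Hence
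\begin{align*}
\nm{a_{t+1}}&\le\nm{a_t}-(1-\epsilon)\nm s+\nm\chi,\\
|C_{t+1}-C_t|&\le\frac C{\bar s}\big(2\nm s+\nm\chi\big)\le\frac{\nm s}{12b}+\frac{\nm\chi}{6\varsigma}.
\end{align*}
We combine these bounds with \eqref{eq:X}, \eqref{eq:chi} and $\tr P_{t+1}=\tr P_t-\nm p^2+n$. The terms in $\xi^2$ cancel, and we get
\begin{gather*}
J_{t+1}+|C_{t+1}-C_t|\le J_t+2+Z/2-Q_t,\\
Q_t=\frac{\nm{p_t}^2}{2n}+\frac{X_t}{12\Lambda_t}+\frac{\nm{s_t}}{12b}.
\end{gather*}
The variable $Q_t$ is $\F_t$-measurable, and $\E_t\ee^Z\le2$ by item~2. Therefore
\begin{equation}\label{eq:J}
\Big(\E_t\,\ee^{2J_{t+1}+2|C_{t+1}-C_t|}\Big)^{1/2}\le\ee^{J_t+3-Q_t}.
\end{equation}

\emph{Step 3: Excitation by the noise.} Suppose that $(P_t,a_t)$ is controllable. By Lemma~\ref{lem:key}, so is $(P_{t+1},p)$. By \eqref{eq:filter} and \eqref{eq:ctrl}, $a_{t+1}$ is the sum of an $\F_t$-measurable vector and $\zeta p/\sqrt S$, where $\zeta=-\alpha c^T\omega_{m,t}/\rho^2$. By item~3, $\zeta$ has a conditional density bounded by $D$. Thus there are $\F_t$-measurable numbers $\zeta_i$ with
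\[
w_i(P_{t+1},a_{t+1})=w_i(P_{t+1},p)\,|\zeta-\zeta_i|/\sqrt S .
\]
In particular, $(P_{t+1},a_{t+1})$ is almost surely controllable, so controllability holds at all times. Furthermore,
\[
\E_t|\zeta-\zeta_i|^{-1/2}\le\int_{|x|\le1/(2D)}D|x|^{-1/2}dx=\sqrt{8D}.
\]
We use Minkowski's inequality, then Lemma~\ref{lem:key} with the constant $C_t$, and the identity $C_t^{-1/4}V_{C_t}(P_t,s_t)=U_t$. This gives
\begin{equation}\label{eq:V}
\begin{split}
\big(\E_tV_{C_t}(P_{t+1},a_{t+1})^2\big)^{1/2}&\le(8D\sqrt S)^{1/4}V_{C_t}(P_{t+1},p)\\
&\le(8DS)^{1/4}(4U_t+1).
\end{split}
\end{equation}

\emph{Step 4: Drift inequality.} From $S=1+\sqrt S\,s^Tp$ we get $\sqrt S\le1+\nm s\nm p$, and so $S\le2+576\,nb^2Q_t^3$. Since $x^3\ee^{-4x}\le(3/(4\ee))^3$ for $x\ge0$,
\[
8DS\,\ee^{-4Q_t}\le104D(1+nb^2)\le104N .
\]
By (d), $U_{t+1}\le C^{-1/4}\ee^{|C_{t+1}-C_t|}V_{C_t}(P_{t+1},a_{t+1})$. The Cauchy--Schwarz inequality with \eqref{eq:J} and \eqref{eq:V} yields
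\begin{align*}
\E_t[U_{t+1}\ee^{J_{t+1}}]&\le(104N/C)^{1/4}(4U_t+1)\,\ee^{J_t+3}\\
&=\big(\tfrac14U_t+\tfrac1{16}\big)\ee^{J_t}.
\end{align*}
Also $\E_t\ee^{J_{t+1}}\le\ee^{J_t+3-Q_t}$ by \eqref{eq:J}. Hence
\begin{equation}\label{eq:drift}
\E_t\mathcal L_{t+1}-\tfrac12\mathcal L_t\le\ee^{J_t}\big(\ee^{3-Q_t}-\tfrac14U_t-\tfrac7{16}\big).
\end{equation}
The right-hand side is negative if $Q_t\ge4$ or $U_t\ge4\ee^3$.

\emph{Step 5: The remaining states.} Let $Q_t<4$ and $U_t<4\ee^3$. Then $\nm s<48b<\bar s$, so $a_t=s$ and $C_t=C$. Also $X_t<48\Lambda$, and thus
\[
J_t\le13\Lambda+8/(1-\epsilon).
\]
We keep only the term $i=n$ in $U_t$. Using (a) and $w_n(P_t,a_t)\le48b\Lambda^{n-1}$,
\[
\ee^{\Lambda-\ee C}\le48(4\ee^3)^4\,C\,b\,n^n\Lambda^{n-1}.
\]
Now $b\le N$, $n\log n\le N$ and $n\log\Lambda\le\Lambda/2+n\log(2n)$, while $C$ is an absolute multiple of $N\ge1$. Taking logarithms, $\Lambda\le K_1N$ for an absolute $K_1$. So the right-hand side of \eqref{eq:drift} is at most $\ee^{J_t+3}\le\ee^{K_2N}$, for an absolute $K_2$.

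In all cases, $\E_t\mathcal L_{t+1}\le\frac12\mathcal L_t+\ee^{K_2N}$. Iterating and using $\ee^{J_t}\le\mathcal L_t$ proves \eqref{eq:expmom} for $K\ge K_2+1$. Finally, $\log^2$ is concave on $[\ee,\infty)$ and $J_t\ge1$, so $\E_0J_t^2\le(\log\E_0\ee^{J_t})^2$. With \eqref{eq:track} and \eqref{eq:bounds}, this gives \eqref{eq:final}. \hfill$\blacksquare$

\section*{Appendix C: Proofs of Propositions~\ref{prop:sharp} and~\ref{prop:nonlin}}

\subsection*{Proposition~\ref{prop:sharp}}
Let $\mathcal Y_t=\sigma(\Delta y_0,\dots,\Delta y_{t-1})$. The regressor $\Delta u_t$ is $\mathcal Y_t$-measurable. For a linear system with Gaussian prior and white Gaussian noise, whose matrices are finite and adapted to the observations, the Kalman filter gives the exact, Gaussian conditional law \cite{chen}. Thus, given $\mathcal Y_t$,
\[
\mathrm{vec}\,\tilde H_t\sim\mathcal N(0,qP_t\otimes I),\quad\Delta y_t-\hat H_t\Delta u_t\sim\mathcal N(0,rS_tI).
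\]
In particular, $\E\tilde H_t=0$ and $\E\nm{\tilde H_t}^2=mq\,\E\tr P_t$. Let
\[
A_t=\E\nm{\nabla f(u_t)+\hat H_t^Tc}^2,\qquad B_t=q\nm c^2\,\E\tr P_t .
\]
Then $\E\nm{F_t(u_t)}^2=A_t+B_t$, and this lies between $\eta^2\E\nm{u_t-u_t^*}^2$ and $L^2\E\nm{u_t-u_t^*}^2$.

The gradient step gives
\[
\nm{\nabla f(u_{t+1})+\hat H_t^Tc}\le\epsilon\nm{\nabla f(u_t)+\hat H_t^Tc}.
\]
Given $\mathcal Y_t$, the correction $(\hat H_{t+1}-\hat H_t)^Tc$ is centered, with second moment $q\nm c^2\nm{p_t}^2$. As $\nm{p_t}^2=\tr P_t-\tr P_{t+1}+n$,
\begin{equation}\label{eq:AB}
A_{t+1}+B_{t+1}\le\epsilon^2A_t+B_t+nq\nm c^2 .
\end{equation}

\emph{Upper bounds.} As in \eqref{eq:gauss}, items 2 and 3 hold with $\delta^2=8mnq$ and $\nu=\sqrt r$. Then $D=\sqrt r/(\kappa q)\ge\sqrt{mn^3}/(1-\epsilon)$, and
\[
nb^2=\frac{8mn^3}{(1-\epsilon)^2D^2}\le8,\qquad N\le21D .
\]
The only random term in $\mathcal L_0$ is $X_0$, a $\chi^2_{mn}$ variable divided by $8mn$. So $\E\mathcal L_0<\infty$. By Proposition~\ref{prop:main} and Jensen's inequality, $\limsup_t\E\tr P_t\le21KnD$. By \eqref{eq:AB},
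\[
\limsup_t(A_t+B_t)\le\limsup_tB_t+nq\nm c^2/(1-\epsilon^2).
\]
Since $1/(1-\epsilon^2)\le D$ and $qD=\sqrt r/\kappa$, both upper bounds hold with $K'=21K+1$.

\emph{Lower bounds.} We sum \eqref{eq:AB} and use $\E\nm{s_t}^2=\alpha^2A_t/\rho^2$ to get
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\nm{s_t}^2\le\frac n{(1-\epsilon^2)D^2}.
\]
By \eqref{eq:filter}, $(P_{t+1}-I)^{-1}=P_t^{-1}+s_ts_t^T$. Since $\frac1{\lambda-1}-\frac1\lambda\ge\lambda^{-2}$ for $\lambda>1$,
\[
\tr P_t^{-1}+\nm{s_t}^2-\tr P_{t+1}^{-1}\ge\tr P_{t+1}^{-2}\ge\frac{n^3}{(\tr P_{t+1})^2}.
\]
Summing over $t$ and applying Jensen's inequality,
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E\tr P_t\ge nD\sqrt{1-\epsilon^2}.
\]
Together with $\E\nm{F_t(u_t)}^2\ge B_t$, this gives both lower bounds. \hfill$\blacksquare$

\subsection*{Proposition~\ref{prop:nonlin}}
Take $\delta=4\Theta\sqrt\nu$. Then $D=1/\alpha$ and $b=4\alpha\Theta\sqrt n/(1-\epsilon)$, so $N$ does not depend on $\nu$, $\bar s$ or $M$. Choose $\bar s=\max(1,KNb)$ and $M=\min(\eta/2,\bar s^{-2})$. Since $\nm{\Delta u_t}\le\bar s\sqrt\nu$, Taylor's theorem gives
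\begin{align*}
\nm{\omega_{p,t}}&\le M\bar s\sqrt\nu+\Theta\sqrt\nu\le2\Theta\sqrt\nu,\\
|\omega_{m,t}|&\le M\bar s^2\nu/2+\Theta\nu\le2\Theta\nu .
\end{align*}
The exponent in item~2 is therefore at most $1/2$, and item~2 holds. The cost $f+\hh(\cdot,d_t)$ is $\eta/2$-strongly convex, so \eqref{eq:track} holds with $\eta_0=\eta/2$. As $\sigma=4\alpha\Theta\sqrt{n\nu}$, the bound \eqref{eq:final} gives the claim with $K_*=n(56KN\Theta/\eta)^2$. \hfill$\blacksquare$

\end{document}
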